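# Almost sure exact identification of polynomial Wiener systems from one noise-free multisine period

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wiener-Schetzen model feeds the outputs of generalized orthonormal basis functions (GOBFs) into a multivariate polynomial. For a Wiener system with stable rational dynamics and a non-even polynomial nonlinearity, Tiels and Schoukens obtained an output error $O_p(N_F^{-n_{rep}/2})$. Here $N_F$ is the number of lines of a random-phase multisine and $n_{rep}$ is the number of repetitions of the GOBFs. We show that, on noise-free steady-state data, the error can be made zero at a finite $N_F$. Let $n$ and $Q$ bound the order and the degree, and put $M=\binom{n+Q+1}{Q}$. If $N_F\ge M+(n+1)(2n+1)$, the model with $n_{rep}=1$ whose poles globally minimize the residual equals the system with probability one. Even nonlinearities, repeated poles, parallel branches and aliasing are allowed. For full-band excitation and $Q\ge2$, the threshold is optimal up to an absolute constant. If the order is known and the input spectrum has a nondegenerate limit, $n_{it}+3$ linear regressions give the error $O_p(N_F^{-2^{n_{it}}n_{rep}/2})$. Independent output noise of level $\sigma$ on $N$ samples adds $O_p(\sigma N^{-1/2})$.

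## 1 Introduction

A Wiener system is a linear filter followed by a static nonlinearity. A parallel Wiener system is a sum of such branches. Both can be modeled by passing the input through a bank of GOBFs and applying a polynomial to the results (Schetzen, 2006; Heuberger et al., 2005). Once the poles of the GOBFs are chosen, fitting this Wiener-Schetzen model is a linear regression. The difficulty lies in the poles.

Tiels and Schoukens (2014) take the poles from the best linear approximation (BLA). Their Theorem 1 concerns a single branch of known order with a non-even polynomial of known degree. It gives

$$\hat y(t)-y(t)=O_p\big(N_F^{-n_{rep}/2}\big).\tag{1}$$

This error arises without any measurement noise, because nonlinear distortions perturb the BLA. A faster rate requires more repetitions, and the number of coefficients grows like $n_{rep}^Q$.

Several authors refine the poles numerically. Ngia (2001) uses separable least squares, da Rosa et al. (2009) derive exact search directions, and Tiels and Schoukens (2013) update the poles iteratively. For finite impulse responses there are no poles to find, and Lacy and Bernstein (2003) recover a polynomial Wiener system from a regression. To our knowledge, it has not been determined how many multisine lines exclude a false perfect fit when the poles are unknown.

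The closest general results concern generic identifiability. Sontag (2002) shows that $2p+1$ generic experiments identify $p$ parameters of an analytic model. Alberti et al. (2026) treat analytic inverse problems with $2p+1$ independent random measurements, or $p+1$ for a fixed unknown. Boullé et al. (2026) prove a zero-one law for recovering a linearly parameterized system from one nondegenerate Gaussian input. These results do not cover a multisine record. Its samples are taken at fixed instants and all depend on the same phases, its amplitudes are fixed, and the poles enter nonlinearly.

This paper makes three contributions:

- It replaces the rate (1) by zero error, with probability one, at an explicit finite $N_F$ (Theorem 1). The data are noise-free, and the estimator is a global least-squares minimizer.
- It gives lower bounds showing how close the required numbers of samples and lines are to optimal (Propositions 1 and 2).
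- For known order and a convergent input spectrum, it gives a procedure made of linear regressions in which each further regression doubles the exponent in (1), at no increase in model size (Theorems 2 and 3).

The count over candidate models follows Sontag's argument. The new ingredients are a dimension bound for overlapping regression windows (Lemma 2) and its transfer to the phases of a multisine (Lemma 3). The exponent doubling is the classical quadratic convergence of Gauss-Newton at zero residual. For that part, the work is to supply a starting point and a rank condition for the whole class.

Section 2 fixes the setting. Section 3 treats noise-free data and Section 4 adds output noise. Section 5 works out examples, and Section 6 concludes.

## 2 Setup

### 2.1 Notation

Throughout, $n,Q\ge1$. The symbol $z$ denotes both the forward shift and a complex variable. The space of real polynomials in $z$ of degree at most $m$ is $\mathcal P_m$. The set of monic ones of degree $m$ with all roots in $|z|<1$ is $\mathcal A_m$. It is an open semialgebraic subset of $\mathbb R^m$. Polynomials are identified with their coefficient vectors, with Euclidean norm $|\cdot|$.

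For a signal $\xi$, put $\langle\xi\rangle=N^{-1}\sum_{t=0}^{N-1}\xi(t)$ and $\|\xi\|^2=\langle\xi^2\rangle$. The notation $O_p$ refers to $N_F\to\infty$. The letter $c$ denotes constants that may change from line to line.

### 2.2 The system and the Wiener-Schetzen model

Inputs are bounded two-sided sequences, so periodic inputs give steady-state responses. For $C\in\mathcal A_m$, let

$$x_C(t)=\big(w(t),\dots,w(t+m)\big),\qquad w=\frac1{C(z)}\,u .$$

**Definition 1.** The class $\mathcal S(n,Q)$ consists of the systems $y(t)=g(x_A(t))$, where $A\in\mathcal A_n$ and $g$ is a real polynomial of degree at most $Q$. The subclass $\mathcal W(n,Q)$ consists of the Wiener systems $y=f(Gu)$, where $G=B/A$, $B\in\mathcal P_n$ and $\deg f\le Q$. Two systems are equal if their outputs agree for every bounded input.

The polynomial $g$ has

$$M=\binom{n+Q+1}{Q}$$

coefficients. The class $\mathcal S(n,Q)$ contains every parallel Wiener system of degree at most $Q$ whose branches have a stable common denominator of degree at most $n$.

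The constant function and the GOBFs built from $q$ repetitions of the roots of $A$, taken in real form, are a basis of $\mathcal P_{qn}/A^q$ (Heuberger et al., 2005). A Wiener-Schetzen model with $n_{rep}=q$ is therefore a polynomial in $x_{A^q}$. In particular, $\mathcal S(n,Q)$ is the model set with $n_{rep}=1$ and free poles.

**Assumption 1.** The true system belongs to $\mathcal S(n,Q)$, with parameter $\theta_*=(A,g)$.

The output for another parameter $\theta=(A',g')$ is denoted by $y_\theta$.

Systems are compared over a common denominator. For $E=\sum_i e_iz^i\in\mathcal P_{2n}$, let $\ell_E=\sum_i e_iw_i$, a linear form in $w_0,\dots,w_{2n}$. Define the injective linear map

$$L_{A'}g=g(\ell_{A'},\ell_{zA'},\dots,\ell_{z^nA'}).$$

Then

$$g(x_A)-g'(x_{A'})=(L_{A'}g-L_Ag')(x_{AA'}).\tag{2}$$

The vector $x_{AA'}(0)$ takes every value as the input varies. Hence the two systems are equal if and only if $L_{A'}g=L_Ag'$.

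For $\xi\in\mathbb R^{n+1}$, put $B_\xi=\sum_{i=0}^n\partial_ig(\xi)z^i$, and let $\mathcal B$ be the span of these polynomials.

**Assumption 2 (known order).** No root of $A$ is a root of every member of $\mathcal B$.

This means that no pole can be cancelled. For a Wiener system with nonconstant $f$, we have $\mathcal B=\mathbb RB$, and the assumption says that $G$ has order exactly $n$. Theorem 1 does not use it.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(i) If $A$ divides $CB$ for every $B\in\mathcal B$, then $A$ divides $C$.*

*(ii) The true system has no parameter in $\mathcal A_n\times\mathbb R^M$ other than $\theta_*$.*

*(iii) The $M+n$ partial derivatives of $y_\theta$ at $\theta_*$ are linearly independent polynomials in $x_{A^2}$.*

The proof is in Appendix A.

### 2.3 Random-phase multisine excitation

**Assumption 3.** The input is

$$u(t)=\sum_{k\in\mathcal K}\big(U_kz_k^t+\bar U_kz_k^{-t}\big),\qquad z_k=e^{2\pi\mathrm jk/N},\quad U_k=|U_k|e^{\mathrm j\phi_k}.$$

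Here $\mathcal K$ is a set of $N_F$ integers with $0<k<N/2$. The amplitudes $|U_k|>0$ are deterministic, and the phases are independent and uniform on $[0,2\pi)$.

The input is known, and the output is measured at $t=0,\dots,N-1$. Output harmonics may alias. The next assumption is needed only for asymptotic statements.

**Assumption 4.** We have $\max_k|U_k|=O(N_F^{-1/2})$. The measures $\mu_{N_F}=\sum_k|U_k|^2(\delta_{z_k}+\delta_{\bar z_k})$ converge weakly to a measure $\mu$ with infinite support.

This holds for the usual normalized multisines (Pintelon and Schoukens, 2012) on a fixed band, with a Riemann integrable amplitude profile of nonzero power.

## 3 Identification procedure (no output noise)

We first show that the poles with the smallest residual give the exact system. We then bound the necessary amount of data, and finally compute the model by linear regressions.

### 3.1 Choose the poles that minimize the residual

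The following standard facts are used.

- **(F1)** An ideal of $\mathbb C[w_0,\dots,w_{K-1}]$ and its ideal of leading monomials, for any monomial well-order, have zero sets of equal dimension (Greuel and Pfister, 2008).
- **(F2)** Projections of semialgebraic sets are semialgebraic and have no larger dimension. If a semialgebraic map has fibers of dimension at most $e$, its domain has dimension at most $e$ plus that of its image. The real points of a complex algebraic set have real dimension at most its complex dimension (Bochnak et al., 1998; van den Dries, 1998).

The first lemma bounds the set of signals on which a sliding-window regression loses rank. Its use of diagonal leading terms is modeled on the theory of Hankel determinants (see Conca, 1998).

**Lemma 2.** *Let $R_1,\dots,R_D\in\mathbb R[w_0,\dots,w_m]$ be linearly independent polynomials in the same $s\ge1$ linear forms. Let $d\ge0$, and let $\mathcal T\subset\{0,\dots,K-m-1\}$ satisfy one of these conditions:*

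- *$|\mathcal T|\ge D+ds$;*
- *$|\mathcal T|\ge D+d$, and distinct elements of $\mathcal T$ differ by more than $m$.*

*Then the set $Z$ of $w\in\mathbb C^K$ at which*

$$\big[R_i(w_t,\dots,w_{t+m})\big]_{t\in\mathcal T,\;1\le i\le D}$$

*has rank less than $D$ has dimension at most $K-d-1$.*

*Proof.* Order monomials lexicographically, comparing the exponent of the variable with the highest index first.

By Gaussian elimination, we may take the linear forms to have distinct leading variables $w_i$, $i\in I$, with $|I|\le s$. Distinct monomials in these forms then have distinct leading monomials. So the leading monomial of any nonzero polynomial in the forms involves only the $w_i$ with $i\in I$. After invertible column operations, the $R_i$ have leading monomials $\chi_1<\dots<\chi_D$.

Let $\chi^{(t)}$ denote $\chi$ with all indices raised by $t$. If $\chi<\chi'$ and $t<t'$, then

$$\chi^{(t)}\chi'^{(t')}>\chi'^{(t)}\chi^{(t')}.\tag{3}$$

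Indeed, let $i$ be the highest index at which $\chi$ and $\chi'$ differ. The highest index at which the two sides of (3) differ is $i+t'$, and there the left side has the larger exponent.

Consider the minor on rows $t_1<\dots<t_D$. The term belonging to a permutation $\pi$ has leading monomial $\prod_i\chi_{\pi(i)}^{(t_i)}$. By (3), undoing an inversion strictly increases this monomial. The minor is therefore nonzero, with leading monomial $\prod_i\chi_i^{(t_i)}$.

Let $\mathcal E$ be any set of $d$ indices. At most $ds$ rows $t$ satisfy $(t+I)\cap\mathcal E\neq\emptyset$. Under the spacing condition, at most $d$ do. At least $D$ rows remain, and they give a minor whose leading monomial contains no $w_e$ with $e\in\mathcal E$.

Now take the ideal of leading monomials of the ideal generated by the minors. Its zero set is a union of coordinate subspaces. We have shown that it contains none of the subspaces $\{w_e=0,\ e\in\mathcal E\}$. Its dimension is thus at most $K-d-1$, and (F1) applies. ∎

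The next lemma shows that $N_F$ consecutive samples of a filtered multisine retain all $N_F$ degrees of freedom of the phases.

**Lemma 3.** *Under Assumption 3, let $C\in\mathcal A_m$ and $w=u/C$. The map*

$$\pi_C:(e^{\mathrm j\phi_k})_{k\in\mathcal K}\mapsto\big(w(0),\dots,w(N_F-1)\big)$$

*has finite fibers.*

*Proof.* Put $X_k=U_k/C(z_k)$ and $Y_k=\bar X_k$. A fiber embeds in the complex algebraic set given by

$$X_kY_k=|U_k/C(z_k)|^2\quad(k\in\mathcal K),\qquad\sum_k(X_kz_k^t+Y_kz_k^{-t})=w(t)\quad(0\le t<N_F).$$

An infinite complex affine algebraic set is unbounded. Suppose this one is infinite. Normalize an unbounded sequence in it to unit length and pass to a convergent subsequence. The limit is a nonzero pair $(X,Y)$ with

$$X_kY_k=0\quad(k\in\mathcal K),\qquad\sum_k(X_kz_k^t+Y_kz_k^{-t})=0\quad(0\le t<N_F).$$

At most $N_F$ of its entries are nonzero, and the nodes $z_k^{\pm1}$ are distinct. The Vandermonde determinant forces $(X,Y)=0$, a contradiction. ∎

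**Lemma 4.** *Let Assumption 3 hold, and let $\Lambda$ be a semialgebraic set of dimension at most $d$. For $\lambda\in\Lambda$, let $C_\lambda\in\mathcal A_m$ and $R_{\lambda,1},\dots,R_{\lambda,D}\in\mathbb R[w_0,\dots,w_m]$ depend polynomially on $\lambda$. Suppose that, for each $\lambda$, the $R_{\lambda,i}$ are polynomials in $s$ linear forms. Let $\mathcal T$ be as in Lemma 2, with $K=N_F$.*

*Then, with probability one, the following holds for all $\lambda\in\Lambda$ and all $R\in\operatorname{span}_i R_{\lambda,i}$ simultaneously:*

$$R(x_{C_\lambda}(t))=0\ \text{ for all }t\in\mathcal T\quad\Longrightarrow\quad R=0 .$$

*Proof.* Let $\Omega$ be the set of pairs $(\lambda,(e^{\mathrm j\phi_k})_k)$ at which the implication fails for some $R$. The samples of $u/C_\lambda$ are rational in $\lambda$, $\cos\phi_k$ and $\sin\phi_k$. Hence $\Omega$ is semialgebraic.

Fix $\lambda$ with a nonzero span, and apply Lemma 2 to a basis of that span. The fiber of $\Omega$ over $\lambda$ lies in $\pi_{C_\lambda}^{-1}(Z\cap\mathbb R^{N_F})$. By Lemma 3 and (F2), it has dimension at most $N_F-d-1$.

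Thus $\dim\Omega\le N_F-1$. Its projection on the $N_F$-dimensional torus of phases has measure zero. ∎

**Theorem 1.** *Let Assumption 3 hold. Take any row of the table, and suppose that the true system belongs to the stated class.*

| Case | Class | Output samples $\mathcal T$ | Condition on $N_F$ |
|---|---|---|---|
| (a) | $\mathcal S(n,Q)$ | the first $M+2n^2+n+1$ | $N_F\ge M+(n+1)(2n+1)$ |
| (b) | $\mathcal S(n,Q)$ | $t=(2n+1)i$, $0\le i\le M+n$ | $N_F\ge(2n+1)(M+n+1)$ |
| (c) | $\mathcal W(n,Q)$ | the first $4n+Q+2$ | $N_F\ge6n+Q+2$ |
| (d) | $\mathcal S(n,Q)$ | the first $2M+4n^2+2n$ | $N_F\ge2M+4n(n+1)$ |

*With probability one, the true system is the only member of the class whose output agrees with $y$ on $\mathcal T$. Consequently, every global minimizer of $\|y-\hat y\|$ over the class satisfies*

$$\hat y(t)-y(t)=0\qquad\text{for every bounded input and every }t .$$

*In case (d), a single null set of phases serves for all true systems.*

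*Proof.* We apply Lemma 4 with $m=2n$ and $C_\lambda=AA'$. In every row, $\max\mathcal T\le N_F-2n-1$.

For (a) and (b), take $\lambda=A'$. Use the polynomial $L_{A'}g$ and the images under $L_A$ of the $M$ monomials. Then $d=n$, $s=2n+1$ and $D=M+1$. In (a), $|\mathcal T|=D+ds$. In (b), $|\mathcal T|=D+d$ and the spacing exceeds $m$.

For (c), a candidate $f'((B'/A')u)$ can be written with $|B'|=1$. Take $\lambda=(A',B')$, and use $f(\ell_{BA'})$ together with $\ell_{B'A}^{\,p}$ for $0\le p\le Q$. Then $d=2n$, $s=2$, $D=Q+2$, and $|\mathcal T|=D+ds$.

For (d), take $\lambda=(A,A')$, and use the images of all monomials under both $L_{A'}$ and $L_A$. Then $d=2n$, $s=2n+1$, $D=2M$, and $|\mathcal T|=D+ds$. This family does not depend on the true system.

In each case the span contains $L_{A'}g-L_Ag'$ for every candidate. If a candidate fits on $\mathcal T$, then (2) and Lemma 4 show that this polynomial is zero. The candidate thus equals the true system. Finally, the true system has zero residual, so every global minimizer fits on $\mathcal T$. ∎

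**Remark 1.** Theorem 1 needs only upper bounds on the order and the degree. Its thresholds do not depend on the stability margin, the amplitudes or the positions of the lines. In case (a), eliminating $g'$ by regression leaves a search over the $n$ coefficients of $A'$.

### 3.2 How much data is necessary

**Proposition 1.** *Let Assumption 3 hold, and fix $\mathcal T$. Suppose that a measurable estimator based on $u$ and $y|_{\mathcal T}$ is almost surely exact for every system in $\mathcal S(n,Q)$. Then $|\mathcal T|\ge M+n$. For $\mathcal W(n,Q)$, the corresponding bound is $|\mathcal T|\ge2n+Q+1$.*

*Proof.* The parameters satisfying Assumption 2 form a nonempty open subset of $\mathbb R^{M+n}$. For $\mathcal W(n,Q)$, take instead $B$ monic of degree $n$ and coprime to $A$, with $f$ nonconstant. This is an open subset of $\mathbb R^{2n+Q+1}$. In both cases, distinct parameters give distinct systems by Lemma 1(ii).

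By Fubini's theorem, there is a phase vector for which the estimator is exact on a parameter set of full measure. On that set, the smooth map from the parameter to $y|_{\mathcal T}$ is injective.

Suppose that $|\mathcal T|$ is less than the number of parameters. Near a point of maximal rank, the map is, in suitable coordinates, a linear projection with a nontrivial kernel. A measurable set that meets each fiber at most once is then null, a contradiction. ∎

Case (b) thus uses one sample more than the lower bound, and case (a) uses $2n^2+1$ more.

For a full-band multisine, $N=2N_F+1$. Proposition 1 then requires

$$N_F\ge\frac{M+n-1}2\ \text{ for }\mathcal S(n,Q),\qquad N_F\ge n+\frac Q2\ \text{ for }\mathcal W(n,Q).$$

The threshold in (c) is within a factor 6 of its lower bound. For $Q\ge2$, we have $(n+1)(2n+1)\le4M$, so the threshold in (a) is within a factor 10. For $Q\ge3$, this ratio tends to 2 as $n\to\infty$.

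For one branch without aliasing, the exact threshold is available. The proof adapts the approximate-root method of polynomial decomposition (Kozen and Landau, 1989).

**Proposition 2.** *Let Assumption 3 hold with $N>2Q\max\mathcal K$. Consider the systems in $\mathcal W(n,Q)$ with $G\ne0$ and $\deg f=Q$. For every phase vector, one period distinguishes all of them if and only if $N_F\ge n+1$.*

*Proof.* Let $N_F\ge n+1$. Write $Gu=X=X_++X_-$ as a Laurent polynomial in $\zeta=e^{2\pi\mathrm jt/N}$, split into positive and negative powers. The real polynomial $B$ vanishes at no more than $n/2$ of the $z_k$. Hence $X_+$ has at least two terms. Let $k_*$ be its degree.

Without aliasing, the record determines the Laurent polynomial $Y=f(X)$. If $\gamma$ is the leading coefficient of $f$, then as $\zeta\to\infty$,

$$Y^{1/Q}=\gamma^{1/Q}\big(X+c_0+O(X^{-1})\big).\tag{4}$$

The positive powers in (4) sum to $\gamma^{1/Q}X_+$.

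Suppose a second system has the same $Y$. Then $X'_+=\kappa X_+$ for some $\kappa\ne0$, and $X'_-=\bar\kappa X_-$ because the signals are real. Comparing the two expansions (4) gives

$$(\bar\kappa-\kappa)X_-=X'-\kappa X=\text{const}+O(\zeta^{-k_*}).$$

The constant is zero, and $X_-$ has a term $\zeta^{-k}$ with $k<k_*$. Hence $\kappa$ is real. Now $G'=\kappa G$ at $2N_F>2n$ points, and therefore identically. Also $f'(\kappa X)=f(X)$ with $X$ nonconstant, so the systems are equal.

Conversely, let $N_F\le n$. Consider the open set of coprime pairs $(A,B)$ with all $B(z_k)\ne0$. It has dimension $2n+1$, so the smooth map to $(G(z_k))_k\in\mathbb R^{2N_F}$ is not injective. Two different filters with the same nonzero values are not proportional. With the same $f$, they give different systems and the same record. ∎

### 3.3 Compute the model by linear regressions

The cost in Theorem 1 is not convex in the poles. For large $N_F$, the following procedure avoids a global search.

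1. Estimate a denominator $A_0$ from the linear equations (5) below.
2. Regress $y$ on the monomials of $x_{A_0}$, which gives $\theta_0=(A_0,g_0)$.
3. Perform $n_{it}$ Gauss-Newton steps
$$\theta_{i+1}=\theta_i+\langle J_{\theta_i}J_{\theta_i}^T\rangle^{-1}\langle J_{\theta_i}(y-y_{\theta_i})\rangle,\qquad J_\theta=\nabla_\theta y_\theta .$$
4. Construct the GOBFs from $n_{rep}$ repetitions of the roots of $A_{n_{it}}$, and estimate the polynomial by regression.

If a regression is singular or a denominator is unstable, any model may be returned. The proofs show that this has probability tending to zero. Assumptions 1–4 hold in the rest of Section 3.

#### 3.3.1 Initial poles

Let $\bar{\mathbb E}$ denote expectation with $u$ replaced by a zero-mean stationary Gaussian sequence with spectral measure $\mu_{N_F}$. Let $\bar{\mathbb E}_\infty$ denote the same with $\mu$. The next lemma is a form of the known asymptotic Gaussianity of multisines (Pintelon and Schoukens, 2012). Appendix B proves it.

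**Lemma 5.** *Let $\xi(t)$ be a fixed polynomial in finitely many signals $H_iu(t)$, where the $H_i$ are real rational functions without poles on the unit circle. Then*

$$\mathbb E\,\xi(t)^2=O(1),\qquad\langle\xi\rangle=\bar{\mathbb E}\xi+O_p(N_F^{-1/2}),\qquad\bar{\mathbb E}\xi\to\bar{\mathbb E}_\infty\xi .$$

The BLA misses even nonlinearities and can miss branches. We therefore multiply the output by monomials of the input before correlating, in the spirit of Lee and Schetzen (1965). Let $\eta(t)=(u(t+i))_{|i|\le n}$. For each monomial $h$ of degree at most $Q-1$ in $\eta$, put

$$r(\tau)=\langle u\cdot z^\tau u\rangle,\qquad r_h(\tau)=\langle y\,h(\eta)\,z^\tau u\rangle-\sum_{|i|\le n}\langle y\,\partial_ih(\eta)\rangle\,r(\tau-i).$$

Solve the equations

$$\sum_{i=0}^nc_i\,r_h(\tau-i)=\sum_{i=0}^ne_{h,i}\,r(\tau-i)\qquad(\text{all }h,\ -n\le\tau\le2n)\tag{5}$$

for the $c_i$ and $e_{h,i}$ by least squares, with $c_n=1$. Set $A_0=\sum_ic_iz^i$.

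**Lemma 6.** $A_0-A=O_p(N_F^{-1/2})$.

*Proof.* Replace time averages by $\bar{\mathbb E}$, and mark the results with a bar. Gaussian integration by parts gives

$$\bar r_h(\tau)=\int\frac{B_h}{A}z^{-\tau}\,d\mu_{N_F},\qquad B_h=\sum_{i=0}^n\bar{\mathbb E}\big[h(\eta)\,\partial_ig(x_A)\big]z^i .$$

With $C=\sum_ic_iz^i$ and $E_h=\sum_ie_{h,i}z^i$, the barred equations read

$$\int\frac{V_h}{A}z^{-\tau}\,d\mu_{N_F}=0,\qquad V_h=CB_h-E_hA\in\mathcal P_{2n}.\tag{6}$$

They have the bounded exact solution $C=A$, $E_h=B_h$. By Lemma 5, the coefficients of (5) and (6) differ by $O_p(N_F^{-1/2})$. It suffices to show that the limiting equations have full column rank. From here on, we use $\mu$ and $\bar{\mathbb E}_\infty$.

First, $\Sigma=\bar{\mathbb E}_\infty[x_A\eta^T]$ has rank $n+1$. To see this, suppose that $B\in\mathcal P_n$ satisfies $\int(B/A)z^{-i}d\mu=0$ for $|i|\le n$. The function $A(z)B(1/z)$ is a combination of these powers. Hence $\int|B|^2d\mu=0$, and $B=0$.

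Second, the span of the $B_h$ contains $\mathcal B$. Let $\lambda\in\mathbb R^{n+1}$ be orthogonal to every $B_h$, and put $P=\lambda\cdot\nabla g$. Then $P(x_A)$ is orthogonal to every polynomial of degree at most $Q-1$ in $\eta$.

Suppose that $P\ne0$, with degree $p\le Q-1$ and top homogeneous part $P_p$. As $\Sigma$ is onto, there is a vector $a$ such that $P_p(\Sigma a)\ne0$ and $a^T\eta$ has unit variance. For the monic Hermite polynomial $\mathrm{He}_p$, repeated integration by parts gives

$$\bar{\mathbb E}_\infty\big[P(x_A)\,\mathrm{He}_p(a^T\eta)\big]=p!\,P_p(\Sigma a)\ne0 .$$

This is a contradiction. So $P=0$, which means that $\lambda$ is orthogonal to $\mathcal B$.

Finally, take a solution of the limiting equations with $c_n=0$. The function $A(z)V_h(1/z)$ is a combination of the $z^{-\tau}$ with $-n\le\tau\le2n$. Hence $\int|V_h|^2d\mu=0$, and $V_h=0$. So $A$ divides every $CB_h$, and therefore divides $C$ by Lemma 1(i). Since $\deg C<n$, we get $C=0$ and then $E_h=0$. ∎

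#### 3.3.2 Refinement and final regression

Fix $\rho<1$ larger than the moduli of the true poles. For any bounded input, put

$$b(t)=\Big(1+\sum_{l\ge0}\rho^l|u(t-l)|\Big)^Q .$$

The *model error* $\Delta$ is the smallest number such that $|\hat y(t)-y(t)|\le\Delta\,b(t)$ for all bounded inputs and all $t$. For the multisine, Lemma 5 and Minkowski's inequality give $\mathbb E\,b(t)^2=O(1)$. A rate for $\Delta$ thus gives the same rate for $\hat y(t)-y(t)$.

Write $q=n_{rep}$, and let $\psi_{A'}$ be the vector of monomials of degree at most $Q$ in $x_{A'^q}$. Let $\Theta$ be a closed ball around $\theta_*$ on which all poles have modulus less than $\rho$. Two properties are needed.

**(P1)** On $\Theta$, the signals $y_\theta$ and $\psi_{A'}$ and their first two parameter derivatives are Volterra series of degree at most $Q$. Their kernels are bounded by $c\rho^{l_1+\dots+l_p}$, by Cauchy's estimate on $|z|=\rho$. In particular, these signals are bounded by $c\,b(t)$.

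**(P2)** For each $\epsilon>0$, there are $\delta,L>0$ such that, for large $N_F$, the following holds with probability at least $1-\epsilon$. We have $\|b\|\le L$, and both $\langle\psi_{A'}\psi_{A'}^T\rangle$ and $\langle J_\theta J_\theta^T\rangle$ have inverses of norm at most $L$ whenever $|\theta-\theta_*|\le\delta$.

To verify (P2), note that each $x_C$ is a nondegenerate Gaussian vector under $\bar{\mathbb E}_\infty$, because $\mu$ has infinite support. By Lemmas 1(iii) and 5, both Gram matrices at $\theta_*$ converge in probability to positive definite limits. By (P1), they are Lipschitz on $\Theta$ with constant $c\|b\|^2=O_p(1)$.

**Lemma 7.** *Let $A'\to A$ in probability, where $A'$ may depend on the data. The regression on $\psi_{A'}$ has $\Delta=O_p(1)\,|A'-A|^q$. For $q=1$, its polynomial $g'$ also satisfies $|g'-g|=O_p(1)\,|A'-A|$.*

*Proof.* This is the truncation argument of Tiels and Schoukens (2014), expressed in coefficients so that repeated poles are allowed. We have

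$$\frac1A=\sum_{i=0}^{q-1}\frac{(A'-A)^i}{A'^{\,i+1}}+\frac{(A'-A)^q}{A'^{\,q}A}.$$

Replace $1/A$ by the finite sum in $g(x_A)$. This gives a model $\tilde y$ in the span of $\psi_{A'}$. Cauchy's estimate on the remainder gives $|y(t)-\tilde y(t)|\le c|A'-A|^qb(t)$ for every bounded input.

The regression coefficients differ from those of $\tilde y$ by

$$\langle\psi_{A'}\psi_{A'}^T\rangle^{-1}\langle\psi_{A'}(y-\tilde y)\rangle=O_p(1)\,|A'-A|^q,\tag{7}$$

by (P1) and (P2). Since $|\psi_{A'}(t)|\le c\,b(t)$, the first claim follows. For $q=1$, we have $\tilde y=g(x_{A'})$, which gives the second. ∎

**Theorem 2.** *Under Assumptions 1–4, for fixed $n_{it}\ge0$ and $n_{rep}\ge1$, both $\Delta$ and $\hat y(t)-y(t)$ are*

$$O_p\Big(N_F^{-2^{n_{it}}n_{rep}/2}\Big).$$

*Moreover, for each $\epsilon>0$ there is a $c$ such that, for large $N_F$, with probability at least $1-\epsilon$,*

$$|\theta_i-\theta_*|\le\big(cN_F^{-1/2}\big)^{2^i}\qquad\text{for all }i\ge0 .\tag{8}$$

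*On this event, the iterates computed from one fixed record converge to the true system.*

*Proof.* Let $e_i=|\theta_i-\theta_*|$. Lemmas 6 and 7 give $e_0=O_p(N_F^{-1/2})$. For $\theta_i\in\Theta$, Taylor's formula and (P1) give

$$y-y_{\theta_i}=J_{\theta_i}^T(\theta_*-\theta_i)+\varepsilon_i,\qquad|\varepsilon_i(t)|\le c\,e_i^2\,b(t).$$

Therefore

$$\theta_{i+1}-\theta_*=\langle J_{\theta_i}J_{\theta_i}^T\rangle^{-1}\langle J_{\theta_i}\varepsilon_i\rangle.\tag{9}$$

Take the event of (P2) with $\epsilon/2$. On it, $e_{i+1}\le L'e_i^2$ whenever $e_i\le\delta$, for a constant $L'\ge1$. With probability at least $1-\epsilon/2$, we also have $e_0\le cN_F^{-1/2}\le\min(\delta,1/L')$ for large $N_F$.

Induction gives $L'e_i\le(L'e_0)^{2^i}$, which proves (8). Lemma 7 with $A'=A_{n_{it}}$ gives the first claim. ∎

For $n_{it}=0$, Theorem 2 extends (1) to even nonlinearities, repeated poles and parallel branches. Every $n_{it}\ge1$ improves the exponent.

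## 4 Noise analysis

The measured output is now $y+v$, and it replaces $y$ in all estimators. The errors are still measured against the true system.

**Assumption 5.** The vector $(v(0),\dots,v(N-1))$ is independent of the phases, has mean zero, and has covariance at most $\sigma^2I$. The level $\sigma$ is bounded and may depend on $N_F$.

Stably filtered white noise satisfies this assumption.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) Fix $N_F\ge M+(n+1)(2n+1)$ and a compact set $\mathcal A\subset\mathcal A_n$ containing $A$. For almost every phase vector, there is a finite constant $c$, depending on the system, the input and $\mathcal A$, with this property. For every $v$, each global least-squares minimizer over $\mathcal A\times\mathbb R^M$ satisfies*

$$|\hat\theta-\theta_*|\le c\|v\| .$$

*(b) Under Assumptions 4 and 5, for fixed $n_{it}$ and $n_{rep}$, the procedure of Section 3.3 satisfies*

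$$\Delta=O_p\Big(N_F^{-2^{n_{it}}n_{rep}/2}+\sigma N^{-1/2}\Big).$$

*Proof.* (a) Three statements hold almost surely.

- We have $\|y_\theta-y\|>0$ for $\theta\ne\theta_*$, by Theorem 1(a) and Lemma 1(ii).
- The Jacobian of the record at $\theta_*$ is injective. Use Lemma 1(iii) and Lemma 4 with $C=A^2$, $d=0$ and $D=M+n$. This needs $N_F\ge M+3n$.
- For every $A'\in\mathcal A_n$, the linear map from $g'$ to the record of $g'(x_{A'})$ is injective. Use Lemma 4 with $C=A'$, $m=d=n$, $s=n+1$ and $D=M$. This needs $N_F\ge M+n(n+2)$.

Consider the ratio $\|y_\theta-y\|/|\theta-\theta_*|$ on $\mathcal A\times\mathbb R^M$. The second statement bounds it away from zero near $\theta_*$. The third, with compactness of $\mathcal A$, does so for large $|g'|$. The first does so on the remaining compact set.

Hence $|\theta-\theta_*|\le c\|y_\theta-y\|$ throughout, and minimizers exist. A minimizer has residual at most $\|v\|$, so $\|y_{\hat\theta}-y\|\le2\|v\|$.

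(b) For any signal $\xi$ that depends only on the phases,

$$\mathbb E\langle\xi v\rangle^2\le\sigma^2N^{-1}\,\mathbb E\|\xi\|^2.\tag{10}$$

The noise therefore changes the coefficients in (5) by $O_p(\sigma N^{-1/2})$. As $N>2N_F$, Lemma 6 remains valid.

The later regressors depend on $v$ through the estimated poles, so a uniform bound is needed. Put

$$\nu=\sum_{p=0}^Q\ \sum_{l_1,\dots,l_p\ge0}\rho^{l_1+\dots+l_p}\,\Big|\Big\langle v\prod_{i=1}^pz^{-l_i}u\Big\rangle\Big| .$$

By (10), Hölder's inequality and Lemma 5, $\mathbb E\nu=O(\sigma N^{-1/2})$. By (P1), both $|\langle\psi_{A'}v\rangle|$ and $|\langle J_\theta v\rangle|$ are at most $c\nu$, uniformly on $\Theta$.

The noise thus adds a term $O_p(1)\nu$ to each of (7) and (9). We obtain $e_0=O_p(N_F^{-1/2})$ and $e_{i+1}=O_p(1)(e_i^2+\nu)$. For each fixed $i$, induction gives

$$e_i=O_p\big(N_F^{-2^i/2}+\sigma N^{-1/2}\big).$$

Finally, $\Delta=O_p(1)(e_{n_{it}}^{\,n_{rep}}+\nu)$, which is the claim. ∎

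**Remark 2.** Suppose that the noise is white and that $n_{per}$ periods of the same multisine are averaged. Part (a) gives a parameter error of order $n_{per}^{-1/2}$ in probability, with $N_F$ fixed. Consistency therefore does not require $N_F\to\infty$.

## 5 Illustration

The examples below follow from the results above and involve no simulation.

### 5.1 Example 1: third-order dynamics with a cubic nonlinearity

The noise-free example of Tiels and Schoukens (2014) has $n=Q=3$, so $M=35$. They observe the rate (1) for $N_F$ from 170 to 10922.

By Theorem 1(a), 63 lines almost surely determine this system within the Wiener-Schetzen model set. By (d), almost every multisine with 118 lines distinguishes all members of that set. If a single branch is assumed, 23 lines suffice by (c). If the degree is also known, Proposition 2 shows that the lines $\{1,2,3,4\}$ suffice for $N\ge25$.

The rate $N_F^{-2}$ in (1) requires $n_{rep}=4$, and hence $\binom{16}{3}=560$ polynomial coefficients. Theorem 2 gives that rate with $n_{it}=2$ and a model with 35 coefficients.

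### 5.2 Example 2: quadratic nonlinearities

Let $y=x^2$, where $x=u/(z-p)$ and $-1<p<1$. The BLA is zero, so (1) does not apply. Here $n=1$, $Q=2$ and $M=6$. Theorem 1(a) gives almost sure exact recovery from 12 lines, and Theorem 2 applies under Assumption 4.

The exceptional set in Theorem 1 cannot be removed. Take $N=2N_F+1$, unit amplitudes and zero phases. Then $u$ takes only the values $-1$ and $N-1$. The static system $y=(u+1)(u+1-N)$ has the same record as the zero system, however large $N_F$ is.

## 6 Conclusion

For stable rational dynamics and a polynomial nonlinearity, one noise-free period of a random-phase multisine almost surely determines the Wiener-Schetzen model exactly. The required number of lines depends only on the order and the degree. For known order and a nondegenerate limiting spectrum, linear regressions converge quadratically to this model with probability tending to one.

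Two questions remain open. The regression procedure is proved to succeed for large $N_F$, whereas the guarantee at the threshold of Theorem 1 concerns a global minimizer. Also, for full-band excitation and $Q\ge3$, an asymptotic factor of two separates the upper and lower bounds on the number of lines.

## Appendix A: Minimal representations

This appendix proves Lemma 1.

(i) At each root of $A$, some $B\in\mathcal B$ is nonzero. So $C$ vanishes there with at least the multiplicity of $A$.

(ii) Suppose that $L_{A'}g=L_Ag'$. Take differentials at a point, and identify each form $\ell_E$ with $E$. This gives $A'B_\xi=AB'$ for some $B'\in\mathcal P_n$, where $\xi_i$ is the value of $\ell_{z^iA'}$ at that point. These forms are independent, so every $\xi$ occurs. By (i), $A$ divides $A'$, and hence $A'=A$. Injectivity of $L_A$ gives $g'=g$.

(iii) Consider a direction $(\dot A,\dot g)$, with $\deg\dot A<n$. The derivative of $y_\theta$ is the polynomial

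$$L_A\dot g-\sum_{i=0}^nL_A(\partial_ig)\,\ell_{z^i\dot A},$$

evaluated at $x_{A^2}$. On the affine subspace $\{\ell_{z^iA}=\xi_i,\ 0\le i\le n\}$, this polynomial equals $\dot g(\xi)-\ell_{B_\xi\dot A}$.

Suppose it is the zero polynomial. Then $\ell_{B_\xi\dot A}$ is constant on that subspace, so it is a combination of the $\ell_{z^iA}$. Thus $A$ divides $B_\xi\dot A$ for every $\xi$. Part (i) gives $\dot A=0$, and then $\dot g=0$. ∎

## Appendix B: Time averages of multisines

This appendix proves Lemma 5. It suffices to treat $\xi=\prod_{i=1}^pH_iu$. Put $\phi_{-k}=-\phi_k$, and expand

$$\xi(t)=\sum_{\mathbf k\in(\pm\mathcal K)^p}a_{\mathbf k}\,\zeta_{\mathbf k}\,e^{2\pi\mathrm j(k_1+\dots+k_p)t/N},\qquad\zeta_{\mathbf k}=\prod_ie^{\mathrm j\phi_{k_i}} .$$

The coefficients $a_{\mathbf k}$ are deterministic and uniformly $O(N_F^{-p/2})$.

If the entries of $\mathbf k$ can be split into pairs $\{k,-k\}$, then $\zeta_{\mathbf k}=1$. Otherwise $\mathbb E\zeta_{\mathbf k}=0$. Wick's formula for $\bar{\mathbb E}\xi$ gives the same sum as $\mathbb E\xi(t)$, except that each tuple is counted once per pairing. Only $O(N_F^{p/2-1})$ tuples have more than one pairing. Hence

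$$\mathbb E\xi(t)=\bar{\mathbb E}\xi+O(N_F^{-1}).$$

Wick's formula and weak convergence also give $\bar{\mathbb E}\xi\to\bar{\mathbb E}_\infty\xi$. Applying both statements to $\xi^2$ bounds the second moment.

The time average retains only tuples with $k_1+\dots+k_p\equiv0\pmod N$. Two such tuples contribute to its variance only if their concatenation has a pairing in which some pair joins the two tuples.

Fix such a pairing of the $2p$ positions, and one joining pair. The elements of $\pm\mathcal K$ are distinct modulo $N$. The congruence therefore determines the index of this pair from those of the other $p-1$ pairs. There are thus $O(N_F^{p-1})$ contributions, each of size $O(N_F^{-p})$.

So $\operatorname{Var}\langle\xi\rangle=O(N_F^{-1})$, and Chebyshev's inequality completes the proof. ∎
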